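# Two Rounds of Statistical Queries Can Learn Classes of Dimension Complexity $(1/2-o(1))2^n$

Claude

*Autonomous unpublished manuscript*

### and a Tight List-Size Hierarchy for One Round

## Abstract

The dimension complexity of a hypothesis class is the least number of fixed features over which all its members are linear classifiers. Zhang et al. (2026) bound it polynomially for classes learnable from statistical queries (SQ), assuming a rank certificate. Recent separations show that some assumption is needed. We ask what bound remains without one, and how it depends on interaction.

Consider distribution-independent learning on $\{0,1\}^n$ with polynomially many queries of inverse-polynomial tolerance. We construct classes that are learnable in two rounds and have dimension complexity $(1/2-o(1))2^n$. No number of rounds gives a larger constant.

For one round, we allow the learner to return a list of $L$ predictors. For every fixed $L$ and every fixed positive expected error below $1/(2L+2)$, the largest dimension complexity is $2^{nL/(L+1)}$, up to polynomial factors. In particular, ordinary non-adaptive learning with fixed error below $1/4$ implies a representation of dimension $2^{n/2}\operatorname{poly}(n)$. Our classes are not explicit, and the results concern queries rather than running time.

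## 1 Introduction

Learning theory compares algorithms with the representations that could replace them. A linear method fixes its features before seeing data, so the number of features it needs is the dimension complexity $\operatorname{dc}(\mathcal H)$ of the target class. An SQ learner instead reads approximate expectations (Kearns, 1998). Feldman, Kamath and Srebro (2026) asked whether learning under every distribution with $m$ queries of tolerance $\tau$ forces $\operatorname{dc}(\mathcal H)=O(m/\tau^2)$.

The VALG study of Zhang et al. (2026, Section 4.3.2) gives a conditional answer. If the seed-averaged outputs of the learner span a space of polynomial dimension, then that space supplies the features. The authors identify adaptive transcripts as the obstacle to removing this assumption.

Patel (2026) has since shown that no polynomial bound holds in general. This leaves two quantitative questions. Does SQ learnability give any substantial saving over one feature per domain point? How much interaction does it take to lose that saving? We answer both.

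**Contributions.** Write $N=2^n$ for the domain size. Call a learner *polynomial* if $m$ and $1/\tau$ are polynomial in $n$.

1. We construct classes with polynomial two-round learners and dimension complexity $(1/2-o(1))N$. The constant is optimal among all polynomial SQ learners with error at most $1/4$ (Theorem 1).
2. We determine the exact exponent, $L/(L+1)$, for polynomial non-adaptive learners with a fixed list size $L$ and a fixed positive error below $1/(2L+2)$. The upper bound allows randomization and requires no structure of the class. The lower bound also applies to randomized approximate features (Theorem 2).
3. We consider a polynomial non-adaptive round followed by $j$ adaptive queries of tolerance $1/10$, with error at most $1/4$. For fixed $j$, the exponent is $1-\Theta(1/j)$ (Theorem 3).

**Organization.** Section 2 reviews earlier work, Section 3 introduces the two tools, and Section 4 states the results. Section 5 lists what remains open. The appendices contain all proofs.

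## 2 Related Work

### 2.1 Learning versus dimension complexity

Sherstov (2008) separated dimension complexity from SQ dimension, which concerns a known marginal. For an unknown marginal, Patel (2026) gave an efficiently SQ-learnable class of quasi-polynomial dimension complexity. Mausberg (2026) gave another separation, which covers stronger notions of representation and builds on the incidence constructions of Hatami et al. (2022). We rely on the account of that work in Chen, Liang and Wang (2026). The latter paper and Barzilai (2026) obtain separations for neural-network training.

Classes obtained from subgraphs of point–line incidence graphs have VC dimension at most two. Their dimension complexity is therefore $O(\sqrt N)$, by the bound $O(N^{1-1/\mathrm{VC}})$ of Alon, Moran and Yehudayoff (2016). Our examples go beyond this scale and come with matching upper bounds.

### 2.2 Learning without interaction

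Daniely and Feldman (2019) proved that a class with a polynomial non-adaptive learner has polynomial margin complexity, provided that it is closed under negation. G. Zhang (2026) relates exact affine statistics to sign-rank under the same symmetry.

We use the oracle of Daniely and Feldman, which rests on the query decomposition of Bshouty and Feldman (2002). Their argument compares a target with its negation. Ours compares $L+1$ targets drawn conditionally on a common point. This resembles the counting argument of Kővári, Sós and Turán (1954), and it produces the same exponent. We also use margin–discrepancy duality (Linial and Shraibman, 2009) and the orthogonality argument of Blum et al. (1994).

### 2.3 Biclique-free graphs and counting

Counting sign patterns to bound dimension goes back to Alon, Frankl and Rödl (1985). Ben-David, Eiron and Simon (2002) applied it to subgraphs of biclique-free graphs. We need such graphs to be testable by few queries as well. Our random construction is related to the square-free graphs with short CNF descriptions of Katz (2012). The decoder combines the elimination rule for conjunctions (Kearns, 1998) with the count-min estimator (Cormode and Muthukrishnan, 2005).

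## 3 Masks and Separation

### 3.1 Learners and representations

Let $\mathcal X$ be a finite set of size $N\ge2$, and let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be nonempty. The letter $C$ denotes universal constants.

The quantity $\operatorname{dc}(\mathcal H)$ is the least $d$ admitting a map $\varphi:\mathcal X\to\mathbb R^d$ and vectors $w_h$ with $h(x)\langle w_h,\varphi(x)\rangle>0$ for all $h$ and $x$. Following Kamath, Montasser and Srebro (2020), $\operatorname{dc}_{1/3}(\mathcal H)$ is the least $d$ admitting a law on maps $\varphi:\mathcal X\to\mathbb R^d$ such that
$$
\mathbb E_\varphi\inf_w\Pr_{x\sim D}\big[\operatorname{sign}\langle w,\varphi(x)\rangle\ne h(x)\big]\le\tfrac13
\quad\text{for all }D\text{ and }h\in\mathcal H .
$$
Here zero receives a fixed sign. Clearly $\operatorname{dc}_{1/3}\le\operatorname{dc}$.

A query is a map $Q:\mathcal X\times\{\pm1\}\to[-1,1]$. A reply is *valid* at tolerance $\tau\in(0,1]$ if it is within $\tau$ of $\mathbb E_DQ(x,h(x))$. As in Zhang et al., a learner depends measurably on a hidden seed and is defined on every transcript. A response rule sees only the transcript. The learner has *error at most $\varepsilon$* if its expected classification error is at most $\varepsilon$ for every $D$, every $h\in\mathcal H$, and every valid deterministic response rule.

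A *round* is a batch of queries chosen before any of their replies is seen. We use two restricted models, with $m\ge1$.

- An *$(m,\tau)$ $L$-list learner* makes one round of $m$ queries and returns between one and $L$ predictors. Its classification error is that of the best one. The case $L=1$ is ordinary non-adaptive learning.
- An *$(m,\tau;j,\tau')$ follow-up learner* makes one round of $m$ queries of tolerance $\tau$. It then makes at most $j$ adaptive queries of tolerance $\tau'$ and returns one predictor.

### 3.2 From codes to learners

Give each index $g\in[M]$ a word $a(g)\in[q]^\ell$, and each point $x$ a word $c(x)\in[q]^\ell$. Put
$$
\operatorname{agr}(g,x)=|\{i:a_i(g)=c_i(x)\}|,\qquad E=\{(g,x):\operatorname{agr}(g,x)=0\}.
$$
A sign table $(h_g(x))$ is *masked* if $h_g(x)=-1$ outside $E$. Its entries on $E$ are arbitrary, and its rows form a class.

The codes are *$(r,t,b)$-good*, for integers $r\ge2$, $t\ge1$, $b\ge0$, if:

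- **(G1)** For any $r$ distinct indices, at most $t$ points $x$ satisfy $\operatorname{agr}(g,x)\le b$ for all of them.
- **(G2)** If $Y\subseteq\mathcal X$, $|Y|\le t$ and $x\in Y$, then some position $i$ has $c_i(x)\ne c_i(x')$ for all $x'\in Y\setminus\{x\}$.

**Lemma 1 (Decoding).** *For $(r,t,b)$-good codes and any $\tau$, every masked table has a deterministic $(q\ell,\tau)$ $(r-1)$-list learner with error at most $A\tau$, where*
$$
A=(t+1)\Big(\frac{2r\ell}{b+1}+2\Big).
$$

The learner measures which symbols occur among positive examples. Either few indices are consistent with the replies, or nearly all positive mass lies on a few points that can be recovered directly.

**Lemma 2 (Existence).** *Good codes exist with the following parameters.*

*(a) Given $M\ge1$, $N\ge2$ and $\delta\in(0,1]$, put $\Lambda=\lceil\ln(MN)\rceil$. One can have*
$$
|E|\ge(1-\delta)MN,\qquad r\le C\Lambda/\delta,\qquad \max\{q\ell,A\}\le C\Lambda^4/\delta^3 .
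$$

*(b) Given $M=N=2^n$ and integers $n\ge10$, $2\le r\le n$, $k\ge1$, one can have*
$$
|E|\ge\tfrac12N^{2-(1+2/k)/r},\qquad q\ell\le Cr^3k^2n,\qquad A\le C(rk)^4 .
$$

### 3.3 From learners to features

Let $r\ge2$ and $0<\rho\le1$. Call $\mathcal H$ *$(r,\rho)$-separated* if some map $\phi$ from $\mathcal X$ into the unit ball of a Hilbert space satisfies
$$
\max\Big\{\max_i\|\mathbb E_D[h_i\phi]\|,\ \max_{i\ne i'}|\mathbb E_D[h_ih_{i'}]|\Big\}\ge\rho \tag{1}
$$
for every $D$ and all $h_1,\dots,h_r\in\mathcal H$. In words, among any $r$ nearly uncorrelated targets, one is correlated with $\phi$.

**Lemma 3 (Learners give separation).**

*(a) Suppose $\mathcal H$ has an $(m,\tau)$ $(r-1)$-list learner with error at most $\varepsilon$, and $\kappa=1-2r\varepsilon>0$. Then $\mathcal H$ is $(r,\kappa\tau/\sqrt{2rm})$-separated.*

*(b) Suppose $\mathcal H$ has an $(m,\tau;j,\tau')$ follow-up learner with error at most $1/4$, where $j\ge1$. Then $\mathcal H$ is $(r,\tau/(r\sqrt m))$-separated for $r=\lceil128j/\tau'^2\rceil$.*

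**Lemma 4 (Separation gives features).** *Every $(r,\rho)$-separated class satisfies*
$$
\operatorname{dc}(\mathcal H)\le Cr^3\rho^{-2}N^{1-1/r}\ln N .
$$

## 4 Three Levels of Interaction

### 4.1 How Large Can the Dimension Complexity of an SQ-Learnable Class Be?

> **Question.** What is the best bound on $\operatorname{dc}(\mathcal H)$ that follows from polynomial SQ learnability alone?

**Formalized setting and assumptions.** The constructed learners are deterministic, use two rounds, and return one predictor. Their guarantees hold for any prescribed tolerance $\tau$. The upper bound allows randomization and unlimited adaptivity.

**Main theory.**

**Theorem 1 (Two rounds reach the ceiling).**

*(a) Let $\delta\in(0,1]$ and $\Lambda=\lceil\ln(MN)\rceil$. Every $M\times N$ sign table can be changed in at most $\delta MN$ entries so that its rows have a two-round learner with at most $C\Lambda^4/\delta^3$ queries and error at most $C\Lambda^4\tau/\delta^3$.*

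*(b) Let $n\ge10$ and $1/n\le\eta\le1/4$. Some class on $\{0,1\}^n$ satisfies*
$$
\operatorname{dc}(\mathcal H)>(1/2-\eta)2^n
$$
*and has a two-round learner with at most $Cn^4/\eta^6$ queries and error at most $Cn^4\tau/\eta^6$.*

*(c) If $\mathcal H$ has any SQ learner with $m\ge1$ queries, tolerance $\tau$, and error at most $1/4$, then*
$$
\operatorname{dc}(\mathcal H)\le\frac N2+\frac C\tau\sqrt{Nm\ln(2m)\ln N}.
$$

**Discussion.** With $\eta=1/n$, parts (b) and (c) agree in their leading constant.

This locates the limit of the certificate of Zhang et al. Take any learner with error $\varepsilon<1/2$, and let $V$ be the span of its seed-averaged outputs under exact replies. Their argument gives $\dim V\ge\operatorname{dc}(\mathcal H)$. Indeed, for each $D$ and $h$, some $f\in V$ has $\mathbb E_D[hf]\ge1-2\varepsilon>0$. Gordan's theorem then gives an $f\in V$ with $hf>0$ everywhere.

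For the class in (b), every such learner therefore has $\dim V>(1/2-\eta)N$. The trivial bound $\dim V\le N$ is asymptotically within a factor two of the truth.

**Technical role and remaining barrier.** The mask occupies a vanishing fraction of the table, so it leaves almost all of the table's entropy. It nevertheless lets the first round produce a short list. The decoder consults the full table and takes exponential time.

### 4.2 What Does One Round Allow?

> **Question.** Does removing adaptivity restore a nontrivial dimension bound?

**Formalized setting and assumptions.** Let $L\ge1$ and $r=L+1$. The upper bound assumes error $\varepsilon<1/(2r)$. For $L=1$, this is the condition $\varepsilon<1/4$ used by Zhang et al.

**Main theory.**

**Theorem 2 (List-size hierarchy).**

*(a) If $\mathcal H$ has a possibly randomized $(m,\tau)$ $L$-list learner with error at most $\varepsilon<1/(2r)$, then*
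$$
\operatorname{dc}(\mathcal H)\le\frac{Cr^4}{(1-2r\varepsilon)^2}\cdot\frac m{\tau^2}\cdot N^{L/(L+1)}\ln N .
$$

*(b) Let $n\ge\max\{10,r\}$ and $k\ge1$ be integers, and put $N=2^n$. Some class on $\{0,1\}^n$ satisfies*
$$
\operatorname{dc}(\mathcal H)\ge\operatorname{dc}_{1/3}(\mathcal H)\ge\tfrac1{800}N^{L/(L+1)-2/(rk)} .
$$
*For every $\tau$, it has a deterministic $L$-list learner with at most $Cr^3k^2n$ queries and error at most $C(rk)^4\tau$.*

*In particular, $k=\lceil n/r\rceil$ gives dimension at least $N^{L/(L+1)}/3200$, with at most $Crn^3$ queries and error at most $Cn^4\tau$.*

**Discussion.** For fixed $L$ and $0<\varepsilon<1/(2r)$, the bounds match up to a polynomial in $n$. Taking $k$ to be a large constant approaches the exponent arbitrarily closely with $O(n)$ queries of constant tolerance.

Each additional list entry gives an exponential advantage. For fixed $L$, apply (a) to the class that (b) provides for list size $L+1$. Any $L$-list learner for it with error at most $1/(4r)$ needs
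$$
m/\tau^2=\Omega_L\big(2^{n/((L+1)(L+2))}/n\big).
$$

**Technical role and remaining barrier.** The exponent balances two cases. If a target's hard distribution lies on about $d$ points, point features give margin $d^{-1/2}$. If it is more spread out, it overlaps those of other targets, and separation gives margin about $(d/N)^{L/2}$. The two agree at $d=N^{L/(L+1)}$. The upper bound does not cover errors of $1/(2r)$ or more.

### 4.3 How Many Queries Must Be Adaptive?

> **Question.** How does the bound change when a few queries follow the first round?

**Formalized setting and assumptions.** We use the follow-up learners of Section 3.1, with $j\ge1$. They return a single predictor.

**Main theory.**

**Theorem 3 (Follow-up queries).**

*(a) If $\mathcal H$ has a possibly randomized $(m,\tau;j,\tau')$ follow-up learner with error at most $1/4$, then*
$$
\operatorname{dc}(\mathcal H)\le Cr^5\,\frac m{\tau^2}\,N^{1-1/r}\ln N,\qquad r=\lceil128j/\tau'^2\rceil .
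$$

*(b) Let $n\ge\max\{10,j+1\}$. Some class on $\{0,1\}^n$ has $\operatorname{dc}_{1/3}(\mathcal H)\ge2^{nj/(j+1)}/3200$. For all $\tau,\tau'$, it has a deterministic $(m,\tau;j,\tau')$ follow-up learner with $m\le Cjn^3$ and error at most $Cn^4\tau+2\tau'$. Its follow-up queries form one round.*

**Discussion.** Take $\tau'=1/10$, error at most $1/4$, and a polynomial first round. For fixed $j$, the largest exponent is $1-\Theta(1/j)$. Reaching dimension $N/\operatorname{poly}(n)$ requires $j=\Omega(n/\log n)$, while $j=n-1$ suffices for $\Omega(N)$.

## 5 Conclusion and Discussions

Without a rank certificate, polynomial SQ learnability guarantees only an asymptotic factor-two saving over one feature per point. This is already the case with two rounds. One round guarantees a power saving, and Theorem 2 gives its exact exponent for each fixed list size at sufficiently small error.

Three questions remain. The first is whether explicit classes with polynomial-time learners attain these bounds. The second is the exponent for $L$-list learners with error at least $1/(2L+2)$. The third is the constant in the exponent of Theorem 3.

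## Appendix A. Codes and Decoding

### Proof of Lemma 1

Let $P$ be the restriction of $D$ to the positive points of the target, without normalization. For each $(i,\sigma)\in[\ell]\times[q]$, ask the query $\mathbf 1\{y=1,\ c_i(x)=\sigma\}$. Its reply $v(i,\sigma)$ is within $\tau$ of $P\{x:c_i(x)=\sigma\}$.

Call $g$ a *candidate* if $v(i,a_i(g))\le\tau$ for all $i$. The target's index is a candidate, because its exact values are zero. If there are fewer than $r$ candidates, return their rows. This list contains the target.

Otherwise choose $r$ candidates. Let $Y$ be the set of points with agreement at most $b$ with each of them. By (G1), $|Y|\le t$. Every candidate satisfies
$$
\sum_xP(x)\operatorname{agr}(g,x)=\sum_iP\{x:c_i(x)=a_i(g)\}\le2\ell\tau .
$$
Markov's inequality and a union bound give $P(\mathcal X\setminus Y)\le\zeta:=2r\ell\tau/(b+1)$.

For $x\in Y$, put $s(x)=\min_iv(i,c_i(x))$. Then
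$$
P(x)-\tau\le s(x)\le P(x)+\zeta+\tau,
$$
where the upper bound uses the position supplied by (G2).

Return the predictor that is positive exactly on $\{x\in Y:s(x)>\zeta+\tau\}$. Each such point has $P(x)>0$, so there are no false positives. Each missed point of $Y$ has $P(x)\le\zeta+2\tau$. The error is at most $\zeta+t(\zeta+2\tau)\le A\tau$. ∎

### Proof of Lemma 2

Choose all symbols independently and uniformly, and put $\theta=\ell/q$. We first record three estimates.

Fix a set $R$ of $r$ indices and reveal its $r\ell$ symbols in order. Let $K_R$ count those that repeat an earlier symbol at the same position. Each does so with conditional probability at most $r/q$. Hence
$$
\mathbb E e^{K_R}\le\big(1+(e-1)r/q\big)^{r\ell}\le e^{2r^2\theta}. \tag{2}
$$

Now condition on all the words $a(g)$. Let $Y_R$ be the set of points in (G1). Let $u_i$ be the number of distinct symbols that $R$ uses at position $i$, so $\sum_iu_i=r\ell-K_R$. Let $J(x)$ count the positions at which $c_i(x)$ is one of these symbols. Membership in $Y_R$ implies $J(x)\le rb$. For $0<z<1$, Markov's inequality applied to $z^{J(x)}$ gives
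$$
\Pr[x\in Y_R]\le z^{-rb}\exp\big(-(1-z)(r\theta-K_R/q)\big). \tag{3}
$$
These events are conditionally independent over $x$.

Finally, take a union bound over a point and $t-1$ other points, allowing repetitions among the latter. This gives
$$
\Pr[\text{(G2) fails}]\le N^t(t/q)^\ell . \tag{4}
$$

**Part (a).** Set
$$
w=\lceil2/\delta\rceil,\quad r=t=4w\Lambda,\quad \ell=8r\Lambda,\quad q=w\ell,\quad b=0 .
$$
Since $q\ge8r$, we have $2r^2\theta\le r\ell/4$. By (2), some $K_R$ exceeds $r\ell/2$ with probability at most $M^re^{-r\ell/4}\le e^{-r}$.

If none does, letting $z\to0$ in (3) gives $\Pr[x\in Y_R]\le e^{-r\theta/2}=e^{-2\Lambda}$. Then (G1) fails with probability at most $M^rN^te^{-2\Lambda t}\le e^{-r}$. By (4), (G2) fails with probability at most $N^te^{-\ell}\le e^{-r}$.

A given pair lies outside $E$ with probability at most $\theta\le\delta/2$. Thus $|E|<(1-\delta)MN$ has probability at most $1/2$. Since $r\ge8$, the failure probabilities sum to less than one. Both $q\ell=w\ell^2$ and $A=(r+1)(2r\ell+2)$ are $O(w^3\Lambda^4)$.

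**Part (b).** Put $\lambda=\ln N$ and set
$$
t=4rk,\quad q=64r^2k,\quad \ell=\Big\lceil\Big(1+\frac1k\Big)\frac{q\lambda}r\Big\rceil,\quad b=\Big\lfloor\frac{\lambda}{32rk^2}\Big\rfloor,\quad z=\frac1{16k}.
$$
Then $(1+1/k)\lambda\le r\theta\le(1+1/k)\lambda+r/q\le3\lambda$.

By (2), some $K_R$ exceeds $8r\lambda$ with probability at most $N^re^{6r\lambda-8r\lambda}=N^{-r}$. Suppose none does. Then $K_R/q\le\lambda/(8k)$. Also $rb\ln(1/z)\le\lambda/(8k)$, because $\ln(16k)\le3k$. The logarithm of the right side of (3) is therefore at most
$$
\frac{\lambda}{8k}-\Big(1-\frac1{16k}\Big)\Big(1+\frac7{8k}\Big)\lambda\le-\Big(1+\frac1{2k}\Big)\lambda .
$$
So (G1) fails with probability at most $N^rN^{-t/(2k)}=N^{-r}$. Since $t/q\le1/e$ and $\ell\ge16t\lambda$, the bound (4) is at most $N^{-15t}$.

Each pair belongs to $E$ with probability
$$
p=(1-1/q)^\ell\ge e^{-\theta(1+1/q)}\ge N^{-(1+2/k)/r},
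$$
where the last step uses $(r+3\lambda)/q\le\lambda/k$. These events are pairwise independent. Indeed, two pairs share at most one word, and given that word the events are independent with probability $p$ each. Chebyshev's inequality gives
$$
\Pr[|E|<pN^2/2]\le\frac4{pN^2}\le\frac4{\sqrt N}\le\frac18 .
$$
Again the failure probabilities sum to less than one.

Finally, $q\ell\le3q^2\lambda/r=O(r^3k^2n)$. Also $2r\ell/(b+1)\le192qrk^2=O(r^3k^3)$, so $A=O((rk)^4)$. ∎

## Appendix B. Separation and Features

### Proof of Lemma 3

Write each query as $Q(x,y)=Q^0(x)+yQ^1(x)$, with $|Q^0|,|Q^1|\le1$. Let $Q_{u,1},\dots,Q_{u,m}$ be the first-round queries for seed $u$. Define
$$
\phi(x)=\Big(u\mapsto m^{-1/2}\big(Q^1_{u,1}(x),\dots,Q^1_{u,m}(x)\big)\Big).
$$
This lies in the unit ball of the $\mathbb R^m$-valued $L^2$ space of the seed.

Fix $D$ and $h_1,\dots,h_r$, and let $\rho_0$ be the left side of (1). Call $\mathbb E_DQ^0$ the *null reply* to $Q$. For each target, use the rule that gives the null reply when it is valid and the exact expectation otherwise.

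Call a seed *bad* if some first-round null reply is invalid for some $h_i$. Markov's inequality gives
$$
\beta:=\Pr[\text{bad}]\le\sum_{i=1}^r\sum_{s=1}^m\frac{\mathbb E_u\big(\mathbb E_D[h_iQ^1_{u,s}]\big)^2}{\tau^2}\le\frac{rm\rho_0^2}{\tau^2}. \tag{5}
$$

**Part (a).** On a seed that is not bad, the learner returns the same list for all $r$ targets. Two of them share a best list entry. Their errors sum to at least their disagreement probability, which is at least $(1-\rho_0)/2$. Consequently
$$
r\varepsilon\ge\tfrac12(1-\beta)(1-\rho_0)\ge\tfrac12(1-\beta-\rho_0).
$$
Thus $\rho_0\ge\kappa/2$ or $\beta\ge\kappa/2$. Using (5) in the second case, both give $\rho_0\ge\kappa\tau/\sqrt{2rm}$.

**Part (b).** Suppose $\rho_0<\tau/(r\sqrt m)$. Then $\beta\le1/r\le1/128$. The Gram matrix of the targets in $L^2(D)$ has off-diagonal entries at most $1/r$ in absolute value, so its norm is at most two. Hence
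$$
\sum_i(\mathbb E_D[h_if])^2\le2\qquad\text{whenever }|f|\le1. \tag{6}
$$

Fix a seed that is not bad, and run the learner with null replies throughout. By (6), at most $2j/\tau'^2\le r/64$ targets make any follow-up null reply invalid. For all other targets, this is the actual run.

By (6) and Cauchy–Schwarz, the output of this run has average error at least $\frac12-\frac12\sqrt{2/r}\ge\frac7{16}$ over the $r$ targets. The average actual error is therefore at least $\frac7{16}-\frac1{64}=\frac{27}{64}$. Averaging over seeds gives at least $\frac{127}{128}\cdot\frac{27}{64}>\frac14$, a contradiction. ∎

### Proof of Lemma 4

Since $\mathcal X$ is finite, we may take $\phi$ to be finite-dimensional. Put $L=r-1$ and $\rho'=\rho r^{-3/2}$. For $\mathbf g\in\mathcal H^L$, define
$$
\psi(\mathbf g,x)=r^{-1/2}\big(\phi(x),g_1(x),\dots,g_L(x)\big).
$$
This vector has norm at most one.

**Step 1: Prediction with auxiliary targets.** Let $\nu$ be a probability law on $\mathcal H\times\mathcal X$. Draw $x$ from its marginal, and then draw $h,g_1,\dots,g_L$ independently from $\nu(\cdot\mid x)$. We claim that some vectors $w(h,\mathbf g)$ of norm at most one satisfy
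$$
\mathbb E\big[h(x)\langle w(h,\mathbf g),\psi(\mathbf g,x)\rangle\big]\ge\rho'. \tag{7}
$$

Write the tuple of targets as $\mathbf h=(h_1,\dots,h_r)$, and put
$$
T_i=\big\|\mathbb E[h_i(x)\psi(\mathbf h_{-i},x)\mid\mathbf h]\big\| .
$$
Applying (1) to the conditional law of $x$ given $\mathbf h$ gives $\max_iT_i\ge\rho/\sqrt r$. The joint law is invariant under permutations of the targets, so all $T_i$ have the same mean. Hence $\mathbb ET_1\ge\rho'$.

Let $w(h_1,\mathbf h_{-1})$ be the unit vector along the conditional expectation defining $T_1$. Set it to zero if that expectation vanishes or the tuple has probability zero. This proves (7).

**Step 2: Removing the auxiliary targets.** For a real matrix $W$, let $\gamma_2(W)$ be the infimum of $\max_h\|u_h\|\max_x\|v_x\|$ over factorizations $W(h,x)=\langle u_h,v_x\rangle$. This is the usual factorization norm, and the infimum is attained.

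Set $d=(4N)^{L/r}$, so that $(4N/d)^L=d$. We show that every law $\mu$ on $\mathcal H\times\mathcal X$ admits a matrix $W$ with
$$
\gamma_2(W)\le3\sqrt d,\qquad\mathbb E_\mu[h(x)W(h,x)]\ge\rho'/4. \tag{8}
$$

Let $p$ be the marginal of $\mu$ on $\mathcal H$. Call $(h,x)$ *heavy* if $\mu(h,x)>p(h)/d$, and *light* otherwise. Put
$$
S(h,x)=h(x)\mathbf 1\{(h,x)\text{ is heavy}\}.
$$
Each row has at most $d$ nonzero entries, so $\gamma_2(S)\le\sqrt d$. If heavy pairs have mass at least $1/2$, then $W=S$ satisfies (8).

Otherwise, let $\mathcal X'$ consist of the points whose light pairs have total mass at least $1/(4N)$. The light pairs with $x\in\mathcal X'$ have mass at least $1/4$. Let $\nu$ be $\mu$ conditioned on these pairs.

For $x\in\mathcal X'$, we have $\nu(g\mid x)\le(4N/d)p(g)$. The product laws on $\mathcal H^L$ therefore satisfy
$$
\nu^L(\mathbf g\mid x)\le d\,p^L(\mathbf g). \tag{9}
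$$
Take $w$ from Step 1. Define the following direct sums over tuples with $p^L(\mathbf g)>0$:
$$
u_h=\bigoplus_{\mathbf g}\sqrt{p^L(\mathbf g)}\,w(h,\mathbf g),\qquad
v_x=\bigoplus_{\mathbf g}\frac{\nu^L(\mathbf g\mid x)}{\sqrt{p^L(\mathbf g)}}\,\psi(\mathbf g,x).
$$
Set $v_x=0$ outside $\mathcal X'$. Then $\|u_h\|\le1$, and (9) gives $\|v_x\|^2\le d$.

Let $Z(h,x)=\langle u_h,v_x\rangle$. For $x\in\mathcal X'$,
$$
Z(h,x)=\sum_{\mathbf g}\nu^L(\mathbf g\mid x)\langle w(h,\mathbf g),\psi(\mathbf g,x)\rangle .
$$
Thus $|Z|\le1$ everywhere, and (7) gives $\mathbb E_\nu[h(x)Z(h,x)]\ge\rho'$.

Take $W=Z+2S$, whose norm is at most $3\sqrt d$. On heavy pairs, $h(x)W(h,x)\ge1$. On light pairs outside $\mathcal X'$, $W$ vanishes. The remaining pairs contribute at least $\rho'/4$. This proves (8).

**Step 3: A common margin.** Apply the minimax theorem to (8), using the compact convex set $\{W:\gamma_2(W)\le3\sqrt d\}$. One matrix in this set has $h(x)W(h,x)\ge\rho'/4$ at every pair. After rescaling, we obtain new vectors $u_h,v_x$ of norm at most one with
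$$
h(x)\langle u_h,v_x\rangle\ge\omega:=\frac{\rho'}{12\sqrt d}.
$$

**Step 4: Reducing the dimension.** We project a convex hull, as in Narayanan and Nelson (2019). Let $G$ be a standard Gaussian matrix with $s$ rows, and let $\xi$ be a standard Gaussian vector. The matrix deviation inequality (Liaw et al., 2017) states that every bounded set $K$ satisfies
$$
\mathbb E\sup_{z\in K}\big|\|Gz\|-\sqrt s\|z\|\big|\le C\,\mathbb E\sup_{z\in K}|\langle\xi,z\rangle| .
$$
For $K=\operatorname{conv}\{\pm v_x\}$, the right side is at most $C\sqrt{2\ln(2N)}$. Hence, for some $s=O(\omega^{-2}\ln N)$, there is a $G$ with $Gz\ne0$ for every $z\in K$ of norm at least $\omega$.

Every $z\in\operatorname{conv}\{h(x)v_x:x\in\mathcal X\}$ satisfies $\|z\|\ge\langle u_h,z\rangle\ge\omega$. So the origin lies outside $\operatorname{conv}\{h(x)Gv_x:x\in\mathcal X\}$. Strict separation shows that the features $x\mapsto Gv_x$ represent $h$. Finally, $\omega^{-2}\le576r^3\rho^{-2}N^{1-1/r}$. ∎

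## Appendix C. Proofs of the Theorems

We use two published counting results.

- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). If $s\ge v\ge1$ and $\Delta\ge1$, then $s$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(8e\Delta s/v)^v$ patterns in $\{-,0,+\}^s$.
- **Dichotomies** (Cover, 1965). Given $N\ge d$ vectors in $\mathbb R^d$, any $d$ of which are independent, homogeneous halfspaces realize exactly $2\sum_{i<d}\binom{N-1}i$ strict sign patterns on them.

We also use a *selection round*. For each predictor $f$ on a list, ask $\mathbf 1\{f(x)\ne y\}$ at tolerance $\tau'$, and keep the predictor with the smallest reply. Its error exceeds the best error on the list by at most $2\tau'$.

### Proof of Theorem 1

**Part (a).** Take the codes of Lemma 2(a) and overwrite the entries outside $E$ with $-1$. Apply Lemma 1, followed by a selection round at tolerance $\tau$.

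**Part (b).** Use these codes with $M=N^3$ and $\delta=\eta^2$. There are at least $2^{(1-\eta^2)MN}$ masked tables, and each has the required learner. We count the tables of dimension complexity at most $d=\lfloor(1/2-\eta)N\rfloor$.

Represent such a table in $\mathbb R^d$. The signs are strict, so we may perturb the feature vectors until all their $d\times d$ minors are nonzero.

The signs of these minors determine which rows are realizable. Indeed, $h$ is unrealizable exactly when $0\in\operatorname{conv}\{h(x)\varphi(x)\}$. By Carathéodory's theorem, this is witnessed by $d+1$ points. By Cramer's rule, their unique linear dependence has signed minors as its coefficients.

There are at most $2^N$ minors, each of degree $d$ in $Nd\le2^N$ variables. Padding the list to $2^N$ polynomials, we find that they have at most
$$
(8e2^N/N)^{Nd}\le2^{N^3}=2^M
$$
sign patterns. For each pattern, Cover's formula and Hoeffding's inequality bound the number of realizable rows by
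$$
2^N\Pr[\operatorname{Bin}(N-1,\tfrac12)\le d-1]\le2^Ne^{-2\eta^2N}\le2^{(1-2\eta^2)N}.
$$
There are thus at most $2^{M+(1-2\eta^2)MN}$ tables of dimension complexity at most $d$. Since $\eta^2N>1$, this is less than the number of masked tables.

**Part (c).** Answer each query by its empirical mean on a fresh batch of $\lceil2\ln(16m)/\tau^2\rceil$ examples. Let $s$ be the total number of examples. By Hoeffding's inequality, all replies are valid with probability at least $7/8$. For fixed batches, replacing invalid replies by exact values defines a valid deterministic response rule. The sample-based learner therefore has expected error at most $3/8$.

Suppose $\mathcal H$ shatters $v$ points. Under the uniform distribution on them and a uniformly random labeling, any learner with $s$ examples has expected error at least $\frac12(1-s/v)$. Hence $v\le4s$, and Sauer's lemma gives $|\mathcal H|\le(N+1)^{4s}$.

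We finish with the sign-change argument of Alon, Frankl and Rödl (1985). Identify $\mathcal X$ with $[N]$ and choose independent uniform signs $\chi(x)$. For each $h$, the number of sign changes of $h\chi$ has law $\operatorname{Bin}(N-1,\frac12)$. By Hoeffding's inequality and a union bound, some $\chi$ gives every $h$ at most
$$
d=\Big\lfloor\tfrac{N-1}2+\sqrt{\tfrac N2\ln(2|\mathcal H|)}\Big\rfloor
$$
changes. A polynomial with one root at each change has the signs of $h\chi$. So the features $\chi(x)(1,x,\dots,x^d)$ represent $\mathcal H$, and the bound follows. ∎

### Proof of Theorem 2

Part (a) combines Lemma 3(a) with Lemma 4.

For (b), take the codes of Lemma 2(b). By Lemma 1, every masked table has the required learner. Label the pairs in $E$ independently and uniformly, and put $d=\lfloor|E|/(400N)\rfloor$.

The scores $\langle w_g,\varphi(x)\rangle$ for $(g,x)\in E$ are quadratic polynomials in $2Nd\le|E|/200$ variables. The function $z\mapsto z\ln(16e/z)$ increases on $(0,1]$. The number of score sign patterns is therefore at most
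$$
\exp\big(|E|\ln(3200e)/200\big)\le e^{|E|/20}.
$$
This also holds for $d=0$, when there is one pattern.

After ties are resolved, a fixed pattern disagrees with at most a third of the random labels with probability at most $e^{-|E|/18}$. Hence some labeling disagrees with every pattern on more than a third of $E$. Fix this labeling.

Let $B_g=\{x:(g,x)\in E\}$, and let $D_g$ be uniform on $B_g$ when it is nonempty. Every $\varphi:\mathcal X\to\mathbb R^d$ satisfies
$$
\sum_{g:B_g\ne\emptyset}\frac{|B_g|}{|E|}\,\inf_w\Pr_{x\sim D_g}\big[\operatorname{sign}\langle w,\varphi(x)\rangle\ne h_g(x)\big]>\frac13 .
$$
Averaging over any law on $\varphi$ shows that some pair $(D_g,h_g)$ has expected error above $1/3$. Therefore
$$
\operatorname{dc}_{1/3}(\mathcal H)\ge d+1>\frac{|E|}{400N}\ge\tfrac1{800}N^{1-(1+2/k)/r}.
$$
For $k=\lceil n/r\rceil$, we have $n\le rk\le2n$ and $N^{-2/(rk)}\ge1/4$. This gives the last assertion. ∎

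### Proof of Theorem 3

Part (a) combines Lemma 3(b) with Lemma 4. For (b), apply the last assertion of Theorem 2(b) with $L=j$, and add a selection round at tolerance $\tau'$. ∎
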